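\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\range}{range}
\newcommand{\rel}[1]{[\![#1]\!]}

\begin{document}
\title{Laplacian Inversion Is As Easy As Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T_1,\dots,T_m$ be matrices of norm at most one. We prove that a linear
system in any positive combination of the matrices $I-T_i$ can be solved with
$\tilde O(m)$ multiplications in the semigroup that the $T_i$ generate, and as
many applications of its elements to vectors. The hidden factor is
polylogarithmic in the dimension, the condition number and the inverse error.
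No symmetry, commutativity, sparsity or sign pattern is assumed, and the
algorithm never examines a matrix. For Kronecker products, it solves multiterm
Stein equations, and Lindblad systems with Hermitian jump operators, in nearly
matrix multiplication time. For permutations with matrix labels, it recovers
nearly linear time solvers for graph and connection Laplacians, and extends the
latter to unweighted Eulerian digraphs. The proof rests on multiplying shuffled
copies of a list, and on a martingale that replaces the triangle inequality for
effective resistances.
\end{abstract}

\maketitle

\section{Matrix Inversion vs. Multiplication}

A \emph{contraction} is a square complex matrix of operator norm at most $1$.
Given contractions $T_1,\dots,T_m$ on $\mathbb C^N$ and weights $w_i>0$ with
$\sum_i w_i\le 1$, their \emph{Laplacian} is
\begin{equation}\label{eq:L}
 L=\sum_{i=1}^m w_i\,(I-T_i).
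\end{equation}
When the $T_i$ are permutation matrices, $L$ is the Laplacian of a directed
graph. When they come from a unitary representation of a group, $L$ describes a
random walk on the group. When they are maps $X\mapsto A_iXB_i$, a system in $L$
is a linear matrix equation. In each case $e^{-tL}$ is the expectation of a long
random product of the $T_i$, and such a product is no harder to store or apply
than a single $T_i$.

Sachdeva and Vishnoi \cite{SV} showed that the inverse of a positive definite
matrix is approximated by a sum of its exponentials at polylogarithmically many
time scales. They asked whether this leads to fast solvers beyond the graph
Laplacians handled by Spielman and Teng \cite{ST}. Nearly linear time solvers
have since been found for connection Laplacians \cite{KLPSS} and directed
Laplacians \cite{CKPPRSV,CKKPPRS}, while several nearby classes turned out to be
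as hard as general systems \cite{KZ}. All of these solvers work on the vertices
and edges of a graph. We show that no graph is needed: the ability to multiply
suffices to pass from one time scale to the next.

A \emph{word} is a finite product of the $T_i$, possibly empty. An
\emph{operation} is the multiplication of two words already computed, the
application of a computed word to a vector, or a linear combination of two
vectors. To \emph{solve $Mx=b$ with error $\eps$}, for $b\in\range M$, is to find
$x$ with $\|x-M^+b\|\le\eps\|M^+b\|$, where $M^+$ is the pseudoinverse.
Throughout, $\eps,\delta,p\in(0,1/2]$.

\begin{theorem}\label{thm:main}
Let $L$ be as in \eqref{eq:L}, with all nonzero singular values at least
$\delta$. There is a randomized algorithm that uses
\[
 m\cdot\poly\Big(\log\frac{mN}{\delta p}\Big)\cdot\log\frac1\eps
\]
operations and, with probability at least $1-p$, solves $Lx=b$ with error $\eps$
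for every $b\in\range L$. The sequence of operations depends only on the
weights, on $N,\delta,\eps,p$, and on the random choices.
\end{theorem}

\noindent
Thus every semigroup of contractions with fast arithmetic has a fast Laplacian
solver. For $m=1$ this follows from repeated squaring, through the identity
$(1-z)^{-1}=\prod_{j\ge0}(1+z^{2^j})$ and a little damping. For $m=2$, the $t$-th
power of $w_1T_1+w_2T_2$ already involves $2^t$ words, and the relevant $t$ are
polynomial in $1/\delta$.

We give two applications. In them we count exact arithmetic operations,
$\tilde O$ hides factors polylogarithmic in the dimension, $m$ and
$1/(\delta\eps p)$, and $\omega>2$ is any exponent such that $n\times n$ matrices
can be multiplied in time $O(n^\omega)$. The \emph{Kronecker sum} of
$A_1,\dots,A_d$ is $\sum_t I\otimes\dots\otimes A_t\otimes\dots\otimes I$.

\begin{corollary}\label{cor:kron}
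Let $N=n^d$ with $n,d\ge2$, and let the $A_{it}$ be $n\times n$ contractions.
Suppose that either
\begin{enumerate}
\item[(a)] $M=I-\sum_{i=1}^m w_i\,A_{i1}\otimes\dots\otimes A_{id}$, where $w_i>0$
and $\sum_iw_i\le1$; or
\item[(b)] $M=Q_0+\sum_{i=1}^mQ_i^2$, where $Q_i$ is the Kronecker sum of
$A_{i1},\dots,A_{id}$, the $A_{it}$ with $i\ge1$ are Hermitian, and
$A_{0t}+A_{0t}^*\succeq0$.
\end{enumerate}
If the nonzero singular values of $M$ are at least $\delta$, then $Mx=b$ can be
solved with error $\eps$, with probability $1-p$, in time
$\tilde O(mNn^{\omega-2})$.
\end{corollary}

\noindent
For bounded $n$ this is nearly linear in $mN$. For $d=2$ it solves the
$n\times n$ matrix equations
\[
 X-\sum_{i=1}^m w_iA_iXB_i=C
 \qquad\text{and}\qquad
 AX+XB+\sum_{i=1}^m\big[H_i,[H_i,X]\big]=C,
\]
under the corresponding hypotheses, in time $\tilde O(mn^\omega)$. Up to the
logarithms, this is the cost of substituting a matrix $X$ into the equation. The
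second family contains, up to sign, every Lindblad generator with Hermitian jump
operators $H_i$ and an arbitrary Hamiltonian. A single Kronecker sum can be
inverted by exponential sums \cite{Gra}, and equations with two terms have
classical direct solvers. With more terms one relies on iteration; see the survey
\cite{Sim} and, for Lindblad systems, \cite{BGRT}. The published worst-case
bounds known to us are $O(n^{2\omega})$ by elimination, and $O(mn^\omega)$ times
an iteration count that is either $n^2$ or polynomial in $1/\delta$.

\begin{corollary}\label{cor:graph}
Consider a directed multigraph without isolated vertices, given with a partition
of its $m$ edges into closed walks. Let the weights $w_e\in(0,1]$ be constant
along each of these walks, and let each edge carry an $n\times n$ contraction
$C_e$. Define
\[
 (Mx)_u=\sum_{e=(u,v)}w_e\,(x_u-C_ex_v),\qquad x_u\in\mathbb C^n .
\]
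If the nonzero singular values of $M$ are at least $\delta$, then $Mx=b$ can be
solved with error $\eps$, with probability $1-p$, in time $\tilde O(mn^\omega)$.
\end{corollary}

\noindent
Walks of length one and two give weighted graph and connection Laplacians
\cite{ST,KLPSS}. An Euler tour gives any unweighted Eulerian digraph with
arbitrary labels. With labels other than $\pm1$, this case appears to be new even
for $n=1$.

If $L$ is Hermitian, we also get exponentials. Indeed, $I+\tau L$ is a multiple
of a matrix of the form \eqref{eq:L}, since $0$ is a contraction, and
\cite{OSV} reduces the approximation of $e^{-tL}v$ to polylogarithmically many
such systems.

Both multiplication and the norm bound matter in Theorem~\ref{thm:main}. Without
multiplications, the directed $N$-cycle with $b=e_0-e_{N/2}$ takes $\Omega(N)$
operations at small constant error: all entries of the solution are $\pm1/2$,
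and each application moves the support by one step. As for the norms, any matrix
with boundedly many nonzeros in each row and column is $I-\frac cm\sum_iP_i$,
where $m=O(1)$, $c\ge1$, and the $P_i$ are permutation matrices with labels of
modulus at most $1$. This is a Schur complement of $I-\frac1m\sum_iT_i$, where
$T_i$ is $c^{1/k}$ times a cyclic shift of $k$ blocks that applies $P_i$ in one
place. So allowing norms slightly above $1$ would capture general sparse systems.

Our result has limits. The power of the logarithm is large, and we have not tried
to reduce it. The corollaries do not cover general non-Hermitian jump operators,
or Eulerian digraphs with general weights.

We derive Theorem~\ref{thm:main} from the following lemma, which supplies a
preconditioner.

\begin{lemma}\label{lem:main}
Suppose that all singular values of $L$ are at least $\delta$. With
$m\cdot\poly(\log\frac{mN}{\delta p})$ operations, chosen independently of the
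$T_i$, one can construct and apply a random linear map $Z$ with the following
property. With probability at least $1-p$, there is a norm $\nu$ such that for
all $x$,
\[
 \tfrac{\delta}{2}\|x\|\le\nu(x)\le2\|x\|
 \qquad\text{and}\qquad \nu(x-ZLx)\le\tfrac12\nu(x).
\]
\end{lemma}

\subsection*{Proof of Theorem \ref{thm:main}}
For a contraction $T$, both $\|x-Tx\|^2$ and $\|x-T^*x\|^2$ are at most
$2\re x^*(I-T)x$. Hence $\ker L=\ker L^*$, and this space is fixed pointwise by
every $T_i$ and $T_i^*$. Its orthogonal complement $\range L$ is therefore
invariant under all words. Restricting to it, we may assume that $L$ is
invertible. Take $Z$ from Lemma~\ref{lem:main} and iterate
$x\leftarrow x+Z(b-Lx)$, starting at $x=0$. Each step halves $\nu(x-L^{-1}b)$, so
$\lceil\log_2(4/\delta\eps)\rceil$ steps suffice. \qed

\subsection{Sampling, Drift and Leverage}\label{sec:outline}
Write $L=I-W$, where $W$ is an average of contractions. As in \cite{SV}, we need
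to understand $W^t$ only along a geometric sequence of times $t=1,q,q^2,\dots$.
For each time scale we keep a short list of words, called a \emph{pool}. The
obvious way to form the next pool is to sample products of $q$ independent words
from the current one. There are two obstacles.

The first is drift. Suppose the words are scalars $e^{\ii\theta}$ with tiny
angles, so that $L\approx-\ii\,\mathbb E\theta+\frac12\mathbb E\theta^2$. The error
that we can afford is a fraction of the second term, and the sampling error in
the first term is far larger. We avoid this error by writing $q$ independently
shuffled copies of the pool as the columns of a table, and multiplying along the
rows. Every old word is used exactly $q$ times, so the first-order terms cancel.

The second obstacle is that uniform sampling works only when each word $P$ has
small \emph{leverage}. This means that its weighted contribution
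$\|(I-P)x\|^2$ is a small part of $\re x^*Lx$ for every $x$. Forming a product of
$q$ words divides the weight by $q$, but may multiply $\|(I-P)x\|^2$ by $q^2$. For
a random product, $I-P$ is close to a matrix martingale, which brings $q^2$ down
to $q$ times a logarithm. Even that loss would be fatal if it were repeated at
every scale. So we track two quantities: the largest leverage, and a matrix
variance of the pool. The variance grows only mildly from scale to scale, and the
bound on the largest leverage is recovered from it each time.

We now record the linear algebra behind a change of scale. Write
$\re A=(A+A^*)/2$, and $\|x\|_U=(x^*Ux)^{1/2}$ for $U\succeq0$. Say that $A$ has
\emph{rate} $\lambda>0$ if $\|\lambda I-A\|\le\lambda$.

\begin{fact}\label{fact:rate}
If $T$ is a contraction, then $w(I-T)$ has rate $w$. Rates add under sums, and any
number larger than a rate is a rate. If $A$ has rate $\lambda$, then
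$A^*A\preceq2\lambda\re A$, $AA^*\preceq2\lambda\re A$ and
$0\preceq\re A\preceq2\lambda I$.
\end{fact}
\begin{proof}
Use the triangle inequality, and expand
$(\lambda I-A)^*(\lambda I-A)\preceq\lambda^2I$ and its analogue for $A^*$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $A=I-W$ have rate $1-\beta$, where $0<\beta<1$. Put
$S=\frac1q\sum_{s=0}^{q-1}W^s$, $U=\re A$ and $\bar U=\re(AS)$. Then:
\begin{enumerate}
\item[(i)] $I-W^*W\succeq2\beta U$ and $\bar U\succeq\frac\beta qU$;
\item[(ii)] $S^*US\preceq\bar U$ and $SUS^*\preceq\bar U$;
\item[(iii)] $\|(I-S)x\|\le q\|x\|_U$ and $\|W^sx\|_U\le(1+2s)\|x\|_U$ for all
$x$ and $s\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F=I-W^*W=2U-A^*A$. By Fact~\ref{fact:rate}, $F\succeq2\beta U$. Since
$AS=(I-W^q)/q$, telescoping gives
\[
 2q\|x\|_{\bar U}^2=\|x\|^2-\|W^qx\|^2+\|(I-W^q)x\|^2
 =\sum_{s=0}^{q-1}\|W^sx\|_F^2+q^2\|ASx\|^2 ,
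\]
where $\|\cdot\|_F$ is the seminorm of the form $F$. The term $s=0$ proves (i).
By convexity, the right side is at least
$q\|Sx\|_F^2+q\|ASx\|^2=2q\|Sx\|_U^2$. This and the same argument for $A^*$ prove
(ii). Finally, $\|(I-W^s)x\|\le s\|Ax\|\le\sqrt2\,s\|x\|_U$. Averaging over $s<q$
gives the first part of (iii), and $U\preceq2I$ gives the second.
\end{proof}

\noindent
It is essential that (ii) loses no constant factor.

We end this section with the sources of our techniques. Solving by a chain of
sparsified powers is due to Peng and Spielman \cite{PS}, and our recursion is a
$q$-fold form of theirs. Pairing steps while preserving their marginals is the
idea of derandomized squaring \cite{RV}, and our table is a Latin hypercube
sample \cite{MBC}. Measuring a nonsymmetric error against the Hermitian part
comes from \cite{CKPPRSV}, the use of a norm that combines all levels from
\cite{CKKPPRS}, and the form $I-W^*W$ is central in \cite{APPSV}. Splitting terms
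into many copies to keep leverages small follows Kyng and Sachdeva \cite{KS}.
Their analysis, like that of \cite{CCLPT}, uses the triangle inequality for
effective resistances in a graph. The martingale that we use instead is in the
spirit of the Markov type arguments of \cite{NPSS}. Finally, lists of random
products are a standard tool for generating random elements of finite groups
\cite{Bab,CLMNO}. The main new step is Lemma~\ref{lem:spread}, which shows that
leverages stay small at every scale in an arbitrary semigroup of contractions,
without ever being computed.

\section{Proof of Lemma \ref{lem:main}}

We first state the two outside results that the proof uses. We then construct the
pools, analyze one change of scale, and assemble the preconditioner.

\subsection{Two Concentration Inequalities}
In both statements the matrices are $N\times N$ and $\ell\ge1$.

\begin{lemma}[Matrix Freedman inequality {\cite[Corollary 1.3]{Tro}}]
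\label{lem:freedman}
Let $X_1,\dots,X_q$ be martingale differences with $\|X_s\|\le R$. Suppose that
$\sum_s\mathbb E_{s-1}X_sX_s^*$ and $\sum_s\mathbb E_{s-1}X_s^*X_s$ always have
norm at most $\tau^2$. Then $\|\sum_sX_s\|=O(\tau\sqrt\ell+R\ell)$, except with
probability $2Ne^{-\ell}$.
\end{lemma}

\begin{lemma}[Combinatorial Bernstein inequality {\cite[Corollary 10.3]{MJCFT}}]
\label{lem:perm}
Let $(X_{ab})_{a,b=1}^k$ be fixed matrices with $\|X_{ab}\|\le R$. Suppose that
$\frac1k\sum_{a,b}X_{ab}X_{ab}^*$ and $\frac1k\sum_{a,b}X_{ab}^*X_{ab}$ have norm
at most $\tau^2$. For a uniformly random permutation $\sigma$, except with
probability $2Ne^{-\ell}$,
\[
 \Big\|\sum_aX_{a\sigma(a)}-\frac1k\sum_{a,b}X_{ab}\Big\|=O(\tau\sqrt\ell+R\ell).
\]
\end{lemma}

\noindent
The cited form of Lemma~\ref{lem:perm} concerns Hermitian arrays with sum zero.
To get ours, replace each $X$ by
$\big(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\big)$ and subtract the
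average entry. This at most doubles $R$ and does not increase $\tau$.

\subsection{A Chain of Pools}
The parameters are
\[
 \ell=\Big\lceil C_0\log\frac{mN}{\delta p}\Big\rceil,\quad q=\ell^3,\quad
 r=\ell^{40},\quad K=mr^2,\quad \beta=\frac1{6\ell},\quad\gamma=\ell^{-8},\quad
 \rho=\sqrt{2/r}.
\]
Constants in $O(\cdot)$ are absolute and independent of $C_0$. We choose the
absolute constant $C_0$ last, so $\ell$ may be assumed large. For $0\le j\le\ell$
put
\[
 k_j=(2+j/\ell)K,\qquad u_j=q^{-j}/K,\qquad\lambda_j=k_ju_j .
\]
Note that $\lambda_0=2$ and $\lambda_{j+1}\le2\lambda_j/q$.

\emph{Level $j$} consists of a pool of words $P_1,\dots,P_{k_j}$, each with weight
$u_j$, and of \emph{reserve} weights $z_1,\dots,z_m\in[0,ru_j)$. It represents
the matrix
\[
 L_j=u_j\sum_{a=1}^{k_j}(I-P_a)+\sum_{i=1}^mz_i(I-T_i).
\]
The reserve holds terms that are still too light to be split into $r$ copies. To
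\emph{refill} a list at level $j$, we do the following. For each $i$ with
$z_i\ge ru_j$, append $\lfloor z_i/u_j\rfloor$ copies of $T_i$ and subtract their
total weight from $z_i$. Then append identity matrices until the length is $k_j$.
Refilling does not change the matrix represented.

Level $0$ is obtained by refilling the empty list with $z_i=w_i$, so $L_0=L$. To
obtain level $j+1$, draw independent uniform permutations
$\sigma_1,\dots,\sigma_q$ of $\{1,\dots,k_j\}$, replace the pool by the words
\[
 H_a=P_{\sigma_1(a)}P_{\sigma_2(a)}\cdots P_{\sigma_q(a)},\qquad1\le a\le k_j,
\]
each with weight $u_{j+1}$, and refill at level $j+1$. The whole construction
takes $O(\ell qK)$ multiplications.

Before this refill, the total reserve is less than $mqr\,u_{j+1}$, and
\[
 k_j+mqr\le k_{j+1}-K/(2\ell)\le(1-\beta)k_{j+1}.
\]
So there is room for the new copies, and $L_{j+1}$ has rate
$(1-\beta)\lambda_{j+1}$. The same holds at level $0$, since $\sum_iw_i\le1$.
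Define
\[
 W_j=I-\frac{L_j}{\lambda_j},\qquad S_j=\frac1q\sum_{s=0}^{q-1}W_j^s,\qquad
 E_j=L_{j+1}-L_jS_j,\qquad U_j=\re L_j,\qquad\|x\|_j=\|x\|_{U_j}.
\]
Lemma~\ref{lem:smooth} applies to $A=L_j/\lambda_j$. When $U_j\succ0$, let
\[
 c_j(P)=\sqrt{u_j}\,(I-P)\,U_j^{-1/2},
\]
so that $\|c_j(P)\|^2$ is the leverage of $P$. Put $v_j=(j+1)\ell^4\sqrt m$. We
call level $j$ \emph{spread} if $U_j\succ0$ and
\begin{equation}\label{eq:spread}
 \max_a\|c_j(P_a)\|\le\rho,\qquad
 \Big\|\sum_ac_j(P_a)\,c_j(P_a)^*\Big\|\le v_j^2,
\end{equation}
and the same two bounds hold with $P_a^*$ in place of $P_a$. The adjoints appear
only in the analysis. With the factors in the other order, a bound is automatic:
Fact~\ref{fact:rate} gives
\begin{equation}\label{eq:auto}
 \sum_ac_j(P_a)^*c_j(P_a)\preceq2I,\qquad\sum_ac_j(P_a^*)^*c_j(P_a^*)\preceq2I .
\end{equation}

\begin{fact}\label{fact:refill}
Suppose $U_j\succ0$. The words appended by the refill at level $j$ satisfy
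$\|c_j(P)\|\le\rho$, and the sum of $\|c_j(P)\|^2$ over them is at most $2m$. The
same holds for their adjoints. In particular, level $0$ is spread.
\end{fact}
\begin{proof}
We have $c_j(I)=0$. If $n_i\ge r$ copies of $T_i$ are appended, then
$n_i\|c_j(T_i)\|^2\le2$ by \eqref{eq:auto}, and likewise for $T_i^*$. For the
last claim, $U_0\succeq L^*L/2\succeq\delta^2I/2$.
\end{proof}

In the next two subsections we fix a spread level $j<\ell$, and the randomness is
that of $\sigma_1,\dots,\sigma_q$. We divide all weights at levels $j$ and $j+1$
by $\lambda_j$. This affects neither $W_j,S_j,c_j,c_{j+1}$ nor the statements of
the lemmas, so we may assume $\lambda_j=1$. We drop the index $j$ from
$k,U,W,S,E$, so that $u_j=1/k$, and we write
\[
 c_b=c_j(P_b),\qquad H_{a,s}=P_{\sigma_1(a)}\cdots P_{\sigma_s(a)},\qquad H_{a,0}=I.
\]
Both subsections use the identity
\begin{equation}\label{eq:cocycle}
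 c_j(PP')=c_j(P)+P\,c_j(P').
\end{equation}

\subsection{Approximation Using Shuffled Products}

\begin{lemma}\label{lem:approx}
Suppose level $j$ is spread. Except with probability $2qNe^{-\ell}$, we have
$U_{j+1}\succ0$ and, for all $x,y$,
\begin{align}
 \max\{\|S_jx\|_j,\|S_j^*x\|_j\}&\le(1+\gamma)\|x\|_{j+1},\label{eq:P1}\\
 |y^*E_jx|&\le\gamma\|y\|_{j+1}\|x\|_j,\label{eq:P2}\\
 \sqrt{\lambda_j}\,\|(I-S_j)x\|&\le O(\ell^5)\|x\|_{j+1}.\label{eq:P3}
\end{align}
\end{lemma}
\begin{proof}
Write $\rel X=\|U^{-1/2}XU^{-1/2}\|$. We show that $\rel E=O(\ell^{-13})$.

Let $B=\sum_iz_i(I-T_i)$ be the reserve part of $L_j$. It has rate $mr/k\le1/r$,
and $\re B\preceq U$. So by Fact~\ref{fact:rate},
\begin{equation}\label{eq:B}
 \|BU^{-1/2}\|\le\rho,\qquad\|U^{-1/2}B\|\le\rho .
\end{equation}
Define
\[
 V_s=\frac1k\sum_aH_{a,s},\qquad F_s=V_{s+1}-V_sV_1,\qquad D_s=W^s-V_s+sB .
\]
Then $V_1=W+B$ and $D_0=0$. Also $D_q=qE$, because $L_{j+1}=(I-V_q)/q+B$ and
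$L_jS=(I-W^q)/q$. Expanding the definitions gives
\begin{equation}\label{eq:D}
 D_{s+1}=D_sW+(I-V_s)B+sB(I-W)-F_s .
\end{equation}
We bound the last three terms for $0\le s<q$.

Condition on $\sigma_1,\dots,\sigma_s$ and let $G_a=c_j(H_{a,s}^*)$. By
\eqref{eq:cocycle}, $\|G_ax\|\le\sum_{t\le s}\|c_j(P^*_{\sigma_t(a)})x\|$. Each
$\sigma_t$ is a permutation, so \eqref{eq:spread}, \eqref{eq:auto} and the
Cauchy--Schwarz inequality give
\begin{equation}\label{eq:G}
 \|G_a\|\le q\rho,\qquad\sum_aG_a^*G_a\preceq2q^2I .
\end{equation}
Hence $U^{-1/2}(I-V_s)=k^{-1/2}\sum_aG_a^*$ has norm at most $\sqrt2q$. We also
have $\|(I-W)U^{-1/2}\|\le\sqrt2$. By \eqref{eq:B}, both $\rel{(I-V_s)B}$ and
$\rel{sB(I-W)}$ are at most $\sqrt2q\rho$.

Since $\sigma_{s+1}$ is a permutation, the average of the $P_{\sigma_{s+1}(a)}$
is exactly $V_1$. Therefore
\[
 F_s=\frac1k\sum_a(I-H_{a,s})(I-P_{\sigma_{s+1}(a)})-(I-V_s)(I-V_1),
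\]
which is the cancellation of the drift. Equivalently,
\[
 U^{-1/2}F_sU^{-1/2}=\sum_aG_a^*c_{\sigma_{s+1}(a)}-\frac1k\sum_{a,b}G_a^*c_b .
\]
Apply Lemma~\ref{lem:perm} to $X_{ab}=G_a^*c_b$. We may take $R=q\rho^2$ and
$\tau^2=2q^2\rho^2$, because
\[
 \frac1k\sum_{a,b}X_{ab}X_{ab}^*\preceq\rho^2\sum_aG_a^*G_a,\qquad
 \frac1k\sum_{a,b}X_{ab}^*X_{ab}\preceq q^2\rho^2\sum_bc_b^*c_b .
\]
So, except with the stated probability, $\rel{F_s}=O(q\rho\ell)$ for all $s<q$.

By Lemma~\ref{lem:smooth}(iii), $\rel{XW^t}\le2q\rel X$ for $t<q$. Unrolling
\eqref{eq:D} gives $\rel{D_q}=O(q^3\rho\ell)$, and thus
$\rel E=O(q^2\rho\ell)=O(\ell^{-13})$.

Finally, $U_{j+1}=\bar U+\re E$ with $\bar U=\re(L_jS)$, and
$U\preceq6\ell^4\bar U$ by Lemma~\ref{lem:smooth}(i). Hence
$U_{j+1}\succeq(1-O(\ell^{-9}))\bar U$. It follows that
$\bar U\preceq(1+\gamma)U_{j+1}$ and $\|x\|_j\le O(\ell^2)\|x\|_{j+1}$. Now
\eqref{eq:P1} follows from Lemma~\ref{lem:smooth}(ii), \eqref{eq:P2} from the
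bound on $\rel E$, and \eqref{eq:P3} from Lemma~\ref{lem:smooth}(iii).
\end{proof}

\subsection{Keeping the Leverages Small}

\begin{lemma}\label{lem:spread}
Suppose level $j$ is spread. Except with probability $O(KNe^{-\ell})$, the
conclusions of Lemma~\ref{lem:approx} hold and level $j+1$ is spread.
\end{lemma}
\begin{proof}
Let $\bar c=\frac1k\sum_bc_b$. By \eqref{eq:auto}, $\|\bar c\|\le\sqrt{2/k}$. By
\eqref{eq:spread} and \eqref{eq:auto}, $\|c_b-\bar c\|\le2\rho$ and
\begin{equation}\label{eq:cov}
 \frac1k\sum_b(c_b-\bar c)(c_b-\bar c)^*\preceq\frac{v_j^2}{k}I,\qquad
 \frac1k\sum_b(c_b-\bar c)^*(c_b-\bar c)\preceq\frac2kI .
\end{equation}
Define
\[
 M_{a,s}=\sum_{t=1}^sH_{a,t-1}\big(c_{\sigma_t(a)}-\bar c\big).
\]
By \eqref{eq:cocycle}, $\|c_j(H_a)-M_{a,q}\|\le q\sqrt{2/k}$. We bound the
$M_{a,q}$ individually, then jointly, and then pass from $c_j$ to $c_{j+1}$.

\smallskip\noindent\emph{One row.}
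For fixed $a$, the indices $\sigma_1(a),\dots,\sigma_q(a)$ are independent and
uniform, so $M_{a,s}$ is a martingale in $s$. The $H_{a,t}$ are contractions, so
by \eqref{eq:cov}, Lemma~\ref{lem:freedman} applies with $R=2\rho$ and
$\tau^2=qv_j^2/k$. Except with probability $2kNe^{-\ell}$, for all $a$,
\begin{equation}\label{eq:row}
 q^{-1/2}\|M_{a,q}\|=O\big(v_j\sqrt{\ell/k}+\rho\ell/\sqrt q\big)
 =O\big(\ell^{11/2}/r+\rho/\sqrt\ell\big)=O(\rho/\sqrt\ell).
\end{equation}

\smallskip\noindent\emph{All rows.}
Let $\Sigma_s=\sum_aM_{a,s}M_{a,s}^*$, and condition on
$\sigma_1,\dots,\sigma_s$, where $s<q$. Then
$\Sigma_{s+1}=\sum_aX_{a\sigma_{s+1}(a)}$ with
\[
 X_{ab}=\big(M_{a,s}+H_{a,s}(c_b-\bar c)\big)\big(M_{a,s}+H_{a,s}(c_b-\bar c)\big)^* .
\]
The cross terms vanish on averaging over $b$. So \eqref{eq:cov} gives
$\frac1k\sum_{a,b}X_{ab}\preceq\Sigma_s+v_j^2I$. Lemma~\ref{lem:perm} applies with
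$R=(2q\rho)^2$ and $\tau=R\sqrt k$, and bounds the deviation by
$O(q^2\rho^2\sqrt k\,\ell)=O(\ell^7\sqrt m)$. Summing over $s$, except with
probability $2qNe^{-\ell}$,
\begin{equation}\label{eq:allrows}
 q^{-1}\|\Sigma_q\|\le v_j^2+O(\ell^7\sqrt m).
\end{equation}

\smallskip\noindent\emph{Change of scale.}
Suppose that \eqref{eq:row}, \eqref{eq:allrows} and the conclusions of
Lemma~\ref{lem:approx} hold. Let $\Gamma=U^{1/2}SU_{j+1}^{-1/2}$, which has norm
at most $1+\gamma$ by \eqref{eq:P1}. For any contraction $H$, writing
$I=S+(I-S)$ gives
\[
 c_{j+1}(H)=q^{-1/2}c_j(H)\,\Gamma+(qk)^{-1/2}(I-H)(I-S)U_{j+1}^{-1/2}.
\]
By \eqref{eq:P3}, the last term has norm $O(\ell^{7/2}/\sqrt k)$. Hence
\[
 c_{j+1}(H_a)=q^{-1/2}M_{a,q}\Gamma+Y_a,\qquad\|Y_a\|=O(\ell^{7/2}/\sqrt k).
\]
By \eqref{eq:row}, $\|c_{j+1}(H_a)\|=O(\rho/\sqrt\ell)\le\rho$. Together with
Fact~\ref{fact:refill}, this proves the first bound in \eqref{eq:spread} at level
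$j+1$.

For the second, note that $\|\sum_aX_aX_a^*\|^{1/2}$ is the norm of the block row
$[X_1\ X_2\ \cdots]$, so it obeys the triangle inequality. By \eqref{eq:allrows}
and Fact~\ref{fact:refill}, the block row of the $c_{j+1}(P)$, over the whole new
pool, has norm at most
\[
 (1+\gamma)\big(v_j^2+O(\ell^7\sqrt m)\big)^{1/2}+O(\ell^{7/2})+\sqrt{2m}
 \le v_j+O(\ell^{7/2}\sqrt m)\le v_{j+1}.
\]
Here we used $\gamma v_j\le\sqrt m$.

The adjoints $H_a^*=P^*_{\sigma_q(a)}\cdots P^*_{\sigma_1(a)}$ are shuffled
products of the $P_b^*$, which satisfy the same hypotheses. The same argument
applies to them, with the permutations revealed in reverse order. A union bound
completes the proof.
\end{proof}

\subsection{Truncating the Chain and Proof of Lemma \ref{lem:main}}
By Fact~\ref{fact:refill}, Lemma~\ref{lem:spread} and induction, all levels are
spread and \eqref{eq:P1}--\eqref{eq:P3} hold for all $j<\ell$, except with
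probability $O(mN\ell^{81}e^{-\ell})\le p$. We assume this from now on. In
particular, every $L_j$ is invertible.

\smallskip\noindent\emph{The last level is well conditioned.}
Let $\alpha_j=\sqrt{\lambda_j}\,\|U_j^{-1/2}\|$, so $\alpha_0\le2/\delta$. Applying
\eqref{eq:P1} and \eqref{eq:P3} to $\|x\|\le\|S_jx\|+\|(I-S_j)x\|$ gives
\[
 \alpha_{j+1}\le\sqrt{2/q}\,\big((1+\gamma)\alpha_j+O(\ell^5)\big)
 \le\alpha_j/2+O(\ell^{7/2}).
\]
Thus $\alpha_\ell\le\ell^4$, and so
$\ell^{-8}I\preceq U_\ell/\lambda_\ell\preceq2I$. By Lemma~\ref{lem:smooth}(i),
$\|W_\ell\|^2\le1-\ell^{-9}/3$. With $t=\ell^{10}$ we get
\begin{equation}\label{eq:last}
 \|W_\ell^tx\|_\ell\le\sqrt2\,\ell^4e^{-\ell/6}\|x\|_\ell\le\gamma\|x\|_\ell .
\end{equation}

\smallskip\noindent\emph{The preconditioner.}
Define $Z=Z_0$ by
\[
 Z_\ell=\frac1{\lambda_\ell}\sum_{s=0}^{t-1}W_\ell^s,\qquad
 Z_j=\frac1{q\lambda_j}\sum_{s=0}^{q-2}(q-1-s)W_j^s+S_jZ_{j+1}S_j\quad(j<\ell).
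\]
Applying $W_j$ takes $O(K)$ operations, and there is one recursive call per level.
So applying $Z$ takes $O((q\ell+t)K)=m\cdot\poly(\ell)$ operations. The first term
of $Z_j$, multiplied by $L_j$, is $I-S_j$. Therefore
\begin{equation}\label{eq:rec}
 I-Z_\ell L_\ell=W_\ell^t,\qquad I-Z_jL_j=S_j\,(I-Z_{j+1}S_jL_j).
\end{equation}

\smallskip\noindent\emph{The norm.}
Let $\nu_j(x)=\max_{j\le i\le\ell}\|x\|_i$ and $\nu=\nu_0$. The bounds
$\frac\delta2\|x\|\le\nu(x)\le2\|x\|$ hold because $U_0\succeq\delta^2I/2$ and
$U_i\preceq2\lambda_iI\preceq4I$. Let $\|y\|_j'=\|U_j^{-1/2}y\|$ be the norm dual
to $\|\cdot\|_j$. We claim that for $0\le j\le\ell$,
\begin{align}
 \nu_j(x)&\le2\|L_jx\|_j',\label{eq:up}\\
 \nu(S_0\cdots S_{j-1}x)&\le O(\ell^6)\,\nu_j(x).\label{eq:down}
\end{align}

For \eqref{eq:up}, first note that $\|x\|_i^2=\re x^*L_ix$ implies
$\|x\|_i\le\|L_ix\|_i'$. Next, $L_{i+1}=S_iL_i+E_i$. Dualizing the bound on
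$S_i^*$ in \eqref{eq:P1} and using \eqref{eq:P2},
\[
 \|L_{i+1}x\|_{i+1}'\le(1+\gamma)\|L_ix\|_i'+\gamma\|x\|_i\le(1+2\gamma)\|L_ix\|_i' .
\]
Since $(1+2\gamma)^\ell\le2$, this proves \eqref{eq:up}.

For \eqref{eq:down}, let $f_j=x$ and $f_s=S_sf_{s+1}$ for $s<j$. By \eqref{eq:P1},
$\|f_s\|_s\le2\|x\|_j$ for all $s\le j$. Fix $0\le i\le\ell$, let
$i'=\min\{i,j\}$, and write
\[
 f_0=f_{i'}-\sum_{s<i'}(I-S_s)f_{s+1}.
\]
Whether $i\le j$ or $i>j$, we have $\|f_{i'}\|_i\le2\nu_j(x)$. For $s<i'$ we have
$U_i\preceq2\lambda_sI$, so \eqref{eq:P3} gives
$\|(I-S_s)f_{s+1}\|_i\le O(\ell^5)\|f_{s+1}\|_{s+1}\le O(\ell^5)\nu_j(x)$.
Summing proves \eqref{eq:down}.

\smallskip\noindent\emph{The error.}
Given $x$, set $x_0=x$, $y_j=L_{j+1}^{-1}E_jx_j$ and $x_{j+1}=x_j-y_j$. Then
$S_jL_jx_j=L_{j+1}x_{j+1}$, so \eqref{eq:rec} becomes
\[
 (I-Z_jL_j)x_j=S_jy_j+S_j(I-Z_{j+1}L_{j+1})x_{j+1}.
\]
Unrolling,
\[
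 x-ZLx=\sum_{j=0}^{\ell-1}S_0\cdots S_j\,y_j+S_0\cdots S_{\ell-1}W_\ell^tx_\ell .
\]
By \eqref{eq:up} and \eqref{eq:P2}, $\nu_{j+1}(y_j)\le2\gamma\nu_j(x_j)$. Hence
$\nu_{j+1}(x_{j+1})\le(1+2\gamma)\nu_j(x_j)$, and so $\nu_j(x_j)\le2\nu(x)$ for
all $j$. By \eqref{eq:down} and \eqref{eq:last}, each of the $\ell+1$ terms above
has $\nu$-norm at most $O(\ell^6\gamma)\nu(x)$. Therefore
\[
 \nu(x-ZLx)\le O(\ell^7\gamma)\,\nu(x)=O(1/\ell)\,\nu(x)\le\tfrac12\nu(x),
\]
which proves Lemma~\ref{lem:main}. \qed

\section{Proofs of Corollaries \ref{cor:kron} and \ref{cor:graph}}

The cost in Theorem~\ref{thm:main} is polylogarithmic in $1/\delta$, so we can
afford limiting arguments with polynomially large weights. The following fact
controls the resulting perturbations.

\begin{fact}\label{fact:perturb}
Suppose that $\re M\succeq0$, that the nonzero singular values of $M$ are at least
$\delta$, and that $b\in\range M$. Let $\mu=\eps\delta/4$, and let
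$\|M'-M-\mu I\|\le\eps\mu/8$. Then $\re M'\succeq\frac\mu2I$, and a solution of
$M'x=b$ with error $\eps/4$ solves $Mx=b$ with error $\eps$.
\end{fact}
\begin{proof}
The first claim is immediate. Since $\re M\succeq0$, we have $\ker M=\ker M^*$,
and $\|(M+\mu I)x\|\ge\|Mx\|\ge\delta\|x\|$ on the invariant subspace $\range M$.
So $x'=(M+\mu I)^{-1}b$ satisfies
\[
 \|x'-M^+b\|=\mu\|(M+\mu I)^{-1}M^+b\|\le\tfrac\eps4\|M^+b\|.
\]
Also $\|M'^{-1}b-x'\|\le\frac2\mu\cdot\frac{\eps\mu}8\|x'\|=\frac\eps4\|x'\|$. The
three errors add up to at most $(1+\eps/4)^3-1\le\eps$.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:kron}}
Kronecker products of $d$ contractions of size $n\times n$ form a semigroup. We
store each element by its factors. A multiplication costs $O(dn^\omega)$, an
application to a vector costs $O(dNn^{\omega-2})$, and $d\le\log_2N$.

In case (a), apply Theorem~\ref{thm:main}, adding the contraction $0$ with weight
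$1-\sum_iw_i$ if this is positive.

In case (b), $\re M\succeq0$. With $\mu=\eps\delta/4$ and $0<h\le d^{-2}$, define
\[
 T_0=\frac1{1+h\mu}\bigotimes_{t=1}^d(I+hA_{0t})^{-1},\qquad
 T_i=\bigotimes_{t=1}^d\Big(I+\frac{\ii h}2A_{it}\Big)\Big(I-\frac{\ii h}2A_{it}\Big)^{-1}
 \quad(1\le i\le m).
\]
These take time $O(mdn^\omega)$ to compute. The matrix $T_0$ is a contraction
because $\re A_{0t}\succeq0$, and $T_0=I-h(Q_0+\mu I)+O(d^2h^2)$. For $i\ge1$ we
have $T_i=\exp(\ii hQ_i')$, where $Q_i'$ is the Kronecker sum of the Hermitian
matrices $\frac2h\arctan(\frac h2A_{it})$. So $T_i$ is unitary,
$\|Q_i'-Q_i\|=O(dh^2)$, and
$2I-T_i-T_i^*=2I-2\cos(hQ_i')=h^2Q_i^2+O(d^4h^4)$. Hence
\[
 M'=\frac1h(I-T_0)+\frac1{h^2}\sum_{i=1}^m\big((I-T_i)+(I-T_i^*)\big)
 =M+\mu I+O(md^2h).
\]
Take $h$ to be a small constant times $\eps\mu/(md^2)$, so that
Fact~\ref{fact:perturb} applies. Divided by its total weight $h^{-1}+2mh^{-2}$,
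the matrix $M'$ has the form \eqref{eq:L} with $2m+1$ terms. Its singular values
are then at least $1/\poly(md/\eps\delta)$, and Theorem~\ref{thm:main} finishes
the proof. \qed

\subsection*{Proof of Corollary \ref{cor:graph}}
We move the unknowns to the edges. Let $e^+$ be the edge after $e$ on its closed
walk, and define
\[
 (Jx)_e=x_{\mathrm{tail}(e)},\qquad(\Lambda y)_e=w_e(y_e-C_ey_{e^+}).
\]
Then $M=J^*\Lambda J$. On each closed walk, $\Lambda$ is a multiple of $I-T$ for a
contraction $T$. So $\re\Lambda\succeq0$, $\|\Lambda\|\le2$ and $\re M\succeq0$.

Add a loop with weight $\mu=\eps\delta/4$ and label $0$ at each vertex, and round
all weights to $t=O(\log(m/\eps\delta))$ binary places. We keep the names
$m,J,\Lambda,M$ for the new graph, which has at most twice as many edges. By
Fact~\ref{fact:perturb}, now $\re M\succeq\frac\mu2I$, and it suffices to solve the
new system with error $\eps/4$. Note that $J^*J$ is diagonal and
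$I\preceq J^*J\preceq mI$.

For $0\le i\le t$, let $T_i$ act by $(T_iy)_e=C_ey_{e^+}$ on the walks whose weight
has digit $1$ in position $2^{-i}$, and as the identity on the other walks. Then
$\Lambda=\sum_i2^{-i}(I-T_i)$. Let $\Pi$ cyclically permute the edges leaving each
vertex. For $\theta\ge3m^2$, put
\[
 L'=\Lambda+\theta(I-\Pi).
\]
This is a positive combination of $t+2$ terms $I-T$. Every word is a permutation
of the edges with an $n\times n$ label on each, so an operation costs
$O(mn^\omega)$.

Write any $y$ as $Jx+z$ with $z\perp\range J$. The spectral gap of a cycle gives
$\re y^*(I-\Pi)y\ge\|z\|^2/m^2$, and hence also $\|(I-\Pi)y\|\ge\|z\|/m^2$.
Therefore
\[
 \re y^*L'y\ \ge\ \tfrac12\re x^*Mx-2\|z\|^2+\frac\theta{m^2}\|z\|^2
 \ \ge\ \frac\mu{4m}\|y\|^2 .
\]
So the singular values of $L'$ are at least $\mu/4m$.

Now let $y=Jx+z$ solve $L'y=g$, where $g=J(J^*J)^{-1}b$. Then $\|g\|\le\|b\|$ and
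$\|y\|\le4m\|b\|/\mu$. From $\theta(I-\Pi)y=g-\Lambda y$ we get
$\|z\|\le9m^3\|b\|/(\mu\theta)$. Since $J^*(I-\Pi)=0$, we have
$Mx=b-J^*\Lambda z$. Using $\|b\|\le2m\|M^{-1}b\|$,
\[
 \|x-M^{-1}b\|\le\frac{4\sqrt m}{\mu}\|z\|
 \le O\Big(\frac{m^5}{\mu^2\theta}\Big)\|M^{-1}b\| .
\]
This is at most $\frac\eps8\|M^{-1}b\|$ for some $\theta=\poly(m/\eps\delta)$.
Finally, apply Theorem~\ref{thm:main} to $L'/(\theta+2)$ to compute $y$ with error
$\eps\mu/(64m^2)$. This determines $x=(J^*J)^{-1}J^*y$ to within
$\frac\eps8\|M^{-1}b\|$. The total time is $\tilde O(mn^\omega)$. \qed

\begin{thebibliography}{99}\small

\bibitem{APPSV} A.~Ahmadinejad, J.~Peebles, E.~Pyne, A.~Sidford and S.~Vadhan.
Singular value approximation and sparsifying random walks on directed graphs.
FOCS 2023.

\bibitem{Bab} L.~Babai. Local expansion of vertex-transitive graphs and random
generation in finite groups. STOC 1991.

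\bibitem{BGRT} G.~Beugnot, P.~Gregory, R.~Robin and A.~Tilloy. Well-conditioned
iterative methods for large open quantum systems. arXiv:2608.30860, 2026.

\bibitem{CLMNO} F.~Celler, C.~Leedham-Green, S.~Murray, A.~Niemeyer and
E.~O'Brien. Generating random elements of a finite group. \emph{Comm. Algebra} 23,
1995.

\bibitem{CCLPT} D.~Cheng, Y.~Cheng, Y.~Liu, R.~Peng and S.-H.~Teng. Spectral
sparsification of random-walk matrix polynomials. arXiv:1502.03496, 2015.

\bibitem{CKKPPRS} M.~Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~Rao and
A.~Sidford. Solving directed Laplacian systems in nearly-linear time through
sparse LU factorizations. FOCS 2018.

\bibitem{CKPPRSV} M.~Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Rao, A.~Sidford and
A.~Vladu. Almost-linear-time algorithms for Markov chains and new spectral
primitives for directed graphs. STOC 2017.

\bibitem{Gra} L.~Grasedyck. Existence and computation of low Kronecker-rank
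approximations for large linear systems of tensor product structure.
\emph{Computing} 72, 2004.

\bibitem{KLPSS} R.~Kyng, Y.~T.~Lee, R.~Peng, S.~Sachdeva and D.~Spielman.
Sparsified Cholesky and multigrid solvers for connection Laplacians. STOC 2016.

\bibitem{KS} R.~Kyng and S.~Sachdeva. Approximate Gaussian elimination for
Laplacians: fast, sparse, and simple. FOCS 2016.

\bibitem{KZ} R.~Kyng and P.~Zhang. Hardness results for structured linear systems.
FOCS 2017.

\bibitem{MJCFT} L.~Mackey, M.~Jordan, R.~Chen, B.~Farrell and J.~Tropp. Matrix
concentration inequalities via the method of exchangeable pairs.
\emph{Ann. Probab.} 42, 2014.

\bibitem{MBC} M.~McKay, R.~Beckman and W.~Conover. A comparison of three methods
for selecting values of input variables in the analysis of output from a computer
code. \emph{Technometrics} 21, 1979.

\bibitem{NPSS} A.~Naor, Y.~Peres, O.~Schramm and S.~Sheffield. Markov chains in
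smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math. J.} 134,
2006.

\bibitem{OSV} L.~Orecchia, S.~Sachdeva and N.~Vishnoi. Approximating the
exponential, the Lanczos method and an $\tilde O(m)$-time spectral algorithm for
balanced separator. STOC 2012.

\bibitem{PS} R.~Peng and D.~Spielman. An efficient parallel solver for SDD linear
systems. STOC 2014.

\bibitem{RV} E.~Rozenman and S.~Vadhan. Derandomized squaring of graphs.
RANDOM 2005.

\bibitem{SV} S.~Sachdeva and N.~Vishnoi. Matrix inversion is as easy as
exponentiation. arXiv:1305.0526, 2013.

\bibitem{Sim} V.~Simoncini. Computational methods for linear matrix equations.
\emph{SIAM Review} 58, 2016.

\bibitem{ST} D.~Spielman and S.-H.~Teng. Nearly-linear time algorithms for graph
partitioning, graph sparsification, and solving linear systems. STOC 2004.

\bibitem{Tro} J.~Tropp. Freedman's inequality for matrix martingales.
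\emph{Electron. Commun. Probab.} 16, 2011.

\end{thebibliography}
\end{document}
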